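\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\title{A ``Two-Block Rule'' for the Cost of Outside Majority Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A majority attacker keeps the rewards on the blocks it mines. Gans and Halaburda showed that transaction fees can therefore make an attack profitable in itself for an incumbent miner, but found a positive cost for an attacker whose hash power all comes from outside. We determine the least expected cost of an outside attack that forks at a given block, optimizing over when to mine, what to include and when to publish. We assume a steady state with Poisson arrivals and non-expiring transactions, hold difficulty, honest hash power and the exchange rate fixed, and let the outsider buy hash power at the free-entry price. When capacity exceeds average demand, the least cost is exactly $\Phi(2-\overline W)$, where $\Phi$ is mean fee revenue per block and $\overline W$ is the fee-weighted confirmation time in block intervals. When demand exceeds capacity and slopes smoothly downward at the clearing fee, the least cost falls without bound, logarithmically in the expected duration of the attack, and we find the coefficient. In the first case, deferring the payout of fees by an average of one block or more makes the cost negative however light the congestion.
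\end{abstract}

\newpage

\section{Introduction}

The security argument of \cite{nakamoto} rests on the expense of rewriting a Proof of Work blockchain. Much of that expense comes back to a successful attacker, because the rewritten blocks carry mining rewards. \cite{budish} shows that, with free entry and no frictions, all of it comes back and the net cost of a majority attack is zero.

\cite{gh} add transaction fees and find that the source of the attacker's hash power matters. An incumbent who attacks slows the blockchain down, selects from a larger pool of fees, and can have a negative cost. An outsider must produce one more block than the honest miners and has only leftover transactions to put in it. They conclude that its cost is positive, although it declines with the length of the attack (their Section 4.4). This exception matters beyond outsiders: they also argue that prompt entry by equally efficient honest miners turns an inside attack into an outside one.

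Their calculation, however, concerns one way of attacking. An outsider can also pause, rearrange transactions among its blocks, and choose when to publish. How cheap is the \emph{cheapest} outside attack?

We answer this question in their linear-cost model, keeping track of the backlog of unconfirmed transactions. Transactions arrive as a Poisson process and do not expire. Difficulty, honest hash power and the exchange rate are fixed, and in the baseline the outsider pays the same price for hash power as everyone else. The block at which the attacker forks is fixed in advance, so it cannot select an unusually lucrative target.

The answer is that an outsider can collect the whole backlog while paying for only one extra block. If capacity exceeds average demand, the least expected cost is
$$\Phi\,(2-\overline W),$$
where $\Phi$ is mean fee revenue per block and $\overline W$ is the fee-weighted time to confirmation in block intervals. The cost is thus negative exactly when the average dollar of fees waits longer than two blocks. This holds for every fee distribution with a finite mean and every escrow period, and any strict majority of hash power attains the minimum.

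If demand exceeds capacity, which is the case that \cite{gh} study, and slopes smoothly downward at the clearing fee, the exception disappears altogether. Among attacks with expected duration at most $L$, the least cost is
$$\text{constant}-\frac{(b+1)\,p}{4\varepsilon}\,\ln L+O(L^{-1/2}),$$
where $b$ is block capacity, $p$ is the clearing fee and $\varepsilon$ is the elasticity of demand at $p$.

These results bear on three proposals for making fees support security. First, \cite{hlm} show that raising fee revenue requires congestion. In their bidding equilibrium, we find that an outside attack has a negative cost once the mean fee exceeds 18 times users' mean cost of waiting for one block interval. Second, wallets can use time locks to stop transactions from being moved into earlier blocks. Our attacks respect these locks. Even against an attacker whose timing ignores the backlog, locking any fixed share of transactions below one leaves the coefficient on the logarithm unchanged. Third, fees can be shared with the miners of later blocks. When there is spare capacity, this lowers the cost of an outside attack by $\Phi$ for each block of average deferral.

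It is known that variable fees can reward forking. \cite{carlsten} and \cite{gong} study undercutting, \cite{daian} describe rewriting history to capture value in past blocks, and \cite{sarenche} compute profitable deviations for incumbent miners using mempool data. To our knowledge, neither this work nor the economic literature above solves for the least cost of an outside attack. Our tools are standard. The backlog is the bulk-service queue of \cite{bailey}, applied to Bitcoin by \cite{kk} and \cite{hlm}. Its growth near the marginal priority is studied in a related queue by \cite{fs}. Bounding revenue by a shadow price, and a logarithmic value of hindsight, are familiar from online selection problems \citep{lueker,bray}.

Section 2 describes the blockchain without an attack and Section 3 defines the attacks we allow. Section 4 derives their least cost. Section 5 considers limits on the attacker and two countermeasures, and Section 6 concludes.

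\section{Benchmark Outcome With a Backlog}

Measure time in average block intervals. Honest miners supply constant hash power $H$ and find blocks at times $\dots<t_{-1}<t_0=0<t_1<\dots$, with independent exponential gaps of mean one. Each block pays a fixed reward $R$ and fees with mean $\Phi$. Mining costs are linear and entry is free, so running $H$ costs $R+\Phi$ per unit of time.

Transactions arrive as an independent Poisson process of rate $\sigma>0$. Their fees $\varphi$ are positive, independent and identically distributed, with finite mean $\bar\varphi$. Each transaction has unit size, does not depend on any other, and remains valid until confirmed. An honest block takes the $b$ waiting transactions with the highest fees, or all of them if there are fewer. Demand at fee $x$ is $\lambda(x)=\sigma\Pr(\varphi>x)$. We consider two cases.
\begin{itemize}
\item \emph{Spare capacity}: $\sigma<b$. We set the clearing fee to $p=0$.\footnote{Because block times are random, some blocks are full even in this case, and users have a reason to pay for priority. We take fees as given until Section~\ref{sec:bids}.}
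\item \emph{Excess demand}: $\sigma>b$, $\lambda$ is continuous, and for some $p>0$ and $s>0$ we have $\lambda(p+u)=b-su+O(u^2)$ as $u\downarrow0$. The elasticity of demand at $p$ is $\varepsilon=sp/b$.
\end{itemize}

Let $A_x(t,t']$ count the arrivals in $(t,t']$ with fees above $x$, and let $Q_j(x)$ count the transactions with fees above $x$ left after block $j$. Then $Q_j(x)=(Q_{j-1}(x)+A_x(t_{j-1},t_j]-b)^+$. We study the steady state reached by starting in the remote past:
\begin{equation}\label{steady}
Q_j(x)=\sup_{i\le j}\big\{A_x(t_i,t_j]-b(j-i)\big\}.
\end{equation}
This is finite when $\lambda(x)<b$. Under excess demand it increases to infinity as $x\downarrow p$, because a nondegenerate random walk with mean zero is unbounded above. Hence, in both cases, a block can always be filled with slots paying at least $p$, where an empty slot pays zero.

For $r\in[0,b)$, let $z\in[0,1)$ solve $z+z^2+\dots+z^b=r$, and define the increasing functions
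$$f(r)=z^b,\qquad q(r)=\frac{z^{b+1}}{1-z}=\frac{r\,f(r)}{1-f(r)}.$$
The first lemma collects the facts we need about the bulk-service queue.

\begin{lemma}\label{lem:queue}
Let $r=\lambda(x)<b$. A block contains on average $r$ transactions with fees above $x$, and is filled by them with probability $f(r)$. For $i\ge1$, $\Pr(Q_j(x)\ge i)=z^{b+i}$, so $\E Q_j(x)=q(r)$. Uniformly in $r\in[0,b)$,
\begin{equation}\label{heavy}
q(r)=\frac{b(b+1)}{2(b-r)}+O(1),\qquad \E\,Q_j(x)^4=O\big((b-r)^{-4}\big).
\end{equation}
\end{lemma}

\begin{proof}
The number $Y$ of waiting transactions with fees above $x$ rises by one at rate $r$ and falls to $(Y-b)^+$ at rate one. The balance equations $r\pi_i=\pi_{i+1}+\dots+\pi_{i+b}$ are solved by $\pi_i=(1-z)z^i$. Blocks arrive at a constant rate, so this is also the distribution just before a block. The block takes $\min\{Y,b\}$, with mean $z+\dots+z^b=r$, and leaves $(Y-b)^+$. This gives the exact statements.

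For \eqref{heavy}, put $h=1-z$. Then $q(r)=1/h+O(1)$ and $\E Q_j(x)^4=O(h^{-4})$. Also, $b-r=\sum_{i=1}^b(1-z^i)$ lies between $h$ and $\frac12b(b+1)h$, and equals $\frac12b(b+1)h+O(h^2)$.
\end{proof}

For $y\ge p$, define
$$U(y)=\int_y^\infty\lambda(x)\,dx,\qquad M(y)=\int_y^\infty q(\lambda(x))\,dx,\qquad g(y)=\int_p^y\big(b-\lambda(x)\big)\,dx.$$
Thus $U(y)$ is the expected sum of $(\varphi-y)^+$ over one period's arrivals, and $M(y)$ is the same sum over the backlog left by a block. Since $q(r)/r$ is increasing, $M(y)$ is finite when $\lambda(y)<b$. Lemma~\ref{lem:queue} gives $\Phi=bp+U(p)$, and therefore
\begin{equation}\label{identity}
by+U(y)=\Phi+g(y).
\end{equation}

With spare capacity, let $\overline W$ be the mean time from arrival to confirmation, weighting each transaction by its fee. On average, $z/(1-z)=\lambda(x)+q(\lambda(x))$ transactions with fees above $x$ are waiting. By Little's law, this is $\lambda(x)$ times their mean wait. Integrating over $x$ gives
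\begin{equation}\label{little}
\Phi\,\overline W=\Phi+M(0)=\int_0^\infty\frac{\lambda(x)}{1-f(\lambda(x))}\,dx.
\end{equation}

\section{Description of an Outside Attack}

The attacker builds a private branch on block $0$. At time $t\ge0$ it runs hash power $m_tH$ and so finds blocks at rate $m_t$. It may choose $m_t\ge0$ in light of everything observed before $t$. Each of its blocks may contain up to $b$ transactions that have already arrived and do not appear earlier in its chain. Because the hash power comes from outside and the branch is private, honest miners and users behave as in the benchmark.

The attacker publishes at a finite stopping time $T$. Let $N$ be the number of blocks it has then mined, $F$ the fees in them, and $J$ the number of honest blocks found in $(0,T]$. An \emph{attack} is any such strategy with $\E N<\infty$ and, with probability one,
$$N\ge J+1\quad\text{and}\quad J\ge w.$$
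The fixed integer $w\ge1$ is an escrow period, so at least $w$ honest blocks are reversed. We write $\cL=\E T$ for the expected duration. Optional stopping gives $\E J=\cL$ and $\E N=\E\int_0^Tm_t\,dt$.

Outside hash power costs $\kappa\ge1$ times as much as inside hash power. The attacker is risk neutral and does not discount. Its net cost is
\begin{equation}\label{cost}
C=\kappa(R+\Phi)\,\E N-R\,\E N-\E F=(\Phi+k)\,\E N-\E F,
\end{equation}
where $k=(\kappa-1)(R+\Phi)$ is its cost disadvantage per block. The expectation includes the steady-state backlog at block $0$.

Let $C^*$ be the infimum of $C$ over all attacks. An outsider forgoes no mining profit by attacking. So, if its private benefit from reversing the blocks is $V_{attack}$, incentive compatibility against all these attacks means $C^*\ge V_{attack}$. Below, constants in $O(\cdot)$ depend only on $b$, $\lambda$ and $w$.

\section{Costs of an Outside Attack}

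\subsection{Bounds on the cost}

We begin with a bound that applies to every attack. Define
$$B(y,\cL)=\Phi+k-by-M(y)+\big(k-g(y)\big)\cL.$$

\begin{lemma}\label{lem:lower}
Suppose $y\ge p$, $\lambda(y)<b$ and $by\le\Phi+k$. Every attack with expected duration $\cL$ has $C\ge B(y,\cL)$.
\end{lemma}

\begin{proof}
Each fee is at most $y+(\varphi-y)^+$. The attacker has $bN$ slots and can use only the backlog at block $0$ and the arrivals in $(0,T]$. By Wald's identity,
$$\E F\le by\,\E N+M(y)+U(y)\cL.$$
Since $\E N\ge\cL+1$ and $\Phi+k-by\ge0$, equation \eqref{cost} gives
$$C\ge(\Phi+k-by)(\cL+1)-M(y)-U(y)\cL.$$
By \eqref{identity}, the right-hand side is $B(y,\cL)$.
\end{proof}

A simple strategy nearly meets this bound. In the \emph{wait-and-copy attack} with threshold $y$, the attacker does nothing until honest block
$$\nu=\min\{j\ge w:Q_j(y)\le b\}.$$
It then mines at a constant rate $m>1$. It copies the transactions of honest blocks $1,\dots,\nu$, and puts the best $b$ transactions that they left behind into block $\nu+1$. It adds empty blocks if necessary, and publishes as soon as it is ahead.

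\begin{lemma}\label{lem:upper}
Suppose $y\ge p$ and $\delta=b-\lambda(y)>0$, and let $\cL_y=\E\nu$. Then
\begin{equation}\label{duration}
\frac{q(\lambda(y))-b}{\delta}\le\cL_y-w\le\frac{q(\lambda(y))}{\delta}.
\end{equation}
As $m\to\infty$, the expected duration of the wait-and-copy attack tends to $\cL_y$, and its cost tends to a limit no greater than
$$B(y,\cL_y)+b(y-p)+w\,g(y).$$
\end{lemma}

\begin{proof}
For $w<j\le\nu$ we have $Q_{j-1}(y)>b$. So block $j$ is filled with fees above $y$, and $Q_j(y)-Q_{j-1}(y)=A_y(t_{j-1},t_j]-b$, which has mean $-\delta$. For $i\ge w$, optional stopping gives $\delta\,\E[\min\{\nu,i\}-w]\le q(\lambda(y))$, so $\E\nu$ is finite. Wald's identity then gives $\delta(\cL_y-w)=q(\lambda(y))-\E Q_\nu(y)$. As $0\le Q_\nu(y)\le b$, this proves \eqref{duration}.

The attacker starts $\nu$ blocks behind and gains at rate $m-1$. It therefore mines for an expected time $(\cL_y+1)/(m-1)$, and $\E N=(\cL_y+1)m/(m-1)\to\cL_y+1$.

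Its fees do not depend on $m$. Blocks $1,\dots,w$ pay $w\Phi$ in expectation. In blocks $w+1,\dots,\nu+1$, split each fee into $\min\{\varphi,y\}$ and $(\varphi-y)^+$. The first part equals $y$ in every slot up to block $\nu$, and is at least $p$ in block $\nu+1$. For the second part, these blocks contain every transaction above $y$ that was left by block $w$ or arrived in $(t_w,t_\nu]$. Hence
$$\E F\ge w\Phi+\big(by+U(y)\big)(\cL_y-w)+bp+M(y).$$
By \eqref{identity} and \eqref{cost}, the limiting cost is at most
\begin{equation}\label{upper}
\Phi-bp-M(y)+k(\cL_y+1)-g(y)(\cL_y-w),
\end{equation}
which is the stated bound.
\end{proof}

\subsection{The two-block rule}

For the rest of Section 4, outside hash power costs the same as inside hash power, so $k=0$. The two lemmas then determine the least cost.

\begin{proposition}\label{prop:main}
Let $\kappa=1$. With spare capacity, for every escrow period $w$,
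$$C^*=\Phi-M(0)=\Phi\,(2-\overline W).$$
Under excess demand, $C^*=-\infty$.
\end{proposition}

\begin{proof}
With spare capacity, take $y=p=0$. Then $g(y)=0$ and the bounds in Lemmas~\ref{lem:lower} and~\ref{lem:upper} both equal $\Phi-M(0)$. Now use \eqref{little}.

Under excess demand, \eqref{upper} gives $C^*\le\Phi-bp-M(y)$ for every $y>p$. By \eqref{heavy}, $q(\lambda(p+u))$ is of order $1/u$, so $M(y)\to\infty$ as $y\downarrow p$.
\end{proof}

\noindent Free entry prices hash power at the \emph{average} value of a block. A backlog, however, foretells a run of blocks worth more than the average. The attacker takes over that run and stops when the backlog is exhausted. The fees that arrive in the meantime pay for the blocks it replaces, which leaves the initial backlog to be set against the one extra block.

The share of blocks that are full, $f(\sigma)$, gives a quick test. With spare capacity,
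$$C^*=\int_0^\infty\lambda(x)\,\frac{1-2f(\lambda(x))}{1-f(\lambda(x))}\,dx.$$
If at most half of all blocks are full, then $C^*\ge0$ for every fee distribution. If more than half are full, then $C^*<0$ for some distributions, such as equal fees. The dividing line is $\sigma=1/\big(2(2^{1/b}-1)\big)$. For large blocks, this is a utilization rate $\sigma/b$ of $1/(2\ln2)$, or about 72 percent.

\subsection{Attacks of limited duration}

Under excess demand, unbounded gains require unbounded patience. Let $C^*(L)$ be the infimum of $C$ over attacks with $\cL\le L$, and put
$$K=\frac{b(b+1)}{4s}=\frac{(b+1)\,p}{4\varepsilon}.$$

\begin{proposition}\label{prop:log}
Let $\kappa=1$. Under excess demand there is a constant $c$, independent of $w$, such that
$$C^*(L)=c-K\ln L+O(L^{-1/2})\qquad\text{as }L\to\infty.$$
Wait-and-copy attacks achieve this expansion.
\end{proposition}

\begin{proof}
Write $y=p+u$ and $\delta=b-\lambda(y)=su+O(u^2)$. By \eqref{heavy}, $q(\lambda(y))=2K/u+O(1)$. Integrating, there is a constant $c_0$ such that
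\begin{equation}\label{expand}
M(y)=K\ln(1/u^2)+c_0+O(u),\qquad g(y)=\tfrac12su^2+O(u^3).
\end{equation}
For large $L$, continuity lets us choose $u$ so that $w+q(\lambda(y))/\delta=L-1$. Then $u\to0$ as $L\to\infty$, and
\begin{equation}\label{choice}
L=\frac{2K}{su^2}\big(1+O(u)\big).
\end{equation}

Since $\Phi>bp$, we have $by\le\Phi$ for small $u$. As $B$ decreases in its second argument, Lemma~\ref{lem:lower} gives $C^*(L)\ge B(y,L)$. In the other direction, \eqref{duration} gives $1\le L-\cL_y=O(1/u)$. The wait-and-copy attack therefore meets the limit on duration when $m$ is large, and Lemma~\ref{lem:upper} gives
$$C^*(L)\le B(y,L)+g(y)(L-\cL_y)+bu+w\,g(y)=B(y,L)+O(u).$$
Finally, \eqref{expand} and \eqref{choice} yield
$$B(y,L)=\Phi-bp-c_0-K\ln\frac{sL}{2K}-K+O(u),$$
and $u=O(L^{-1/2})$.
\end{proof}

\noindent Transactions that pay only slightly more than $p$ wait a very long time, so many of them are in the backlog. In time $L$ the attacker can clear those whose fees exceed $p$ by more than a margin of order $L^{-1/2}$. For large $L$ and $b$, each doubling of $L$ lowers the cost by about $0.17/\varepsilon$ times the value of a block at the clearing fee.

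\subsection{Equilibrium fee bids}\label{sec:bids}

Users who pay the most wait the least, so one might hope that equilibrium bidding keeps $\overline W$ below two. To examine this, we use the model of \cite{hlm}. There is spare capacity, all users participate, and they bid without observing the backlog. A user's cost of delay per unit of time is drawn from a distribution with a positive density on an interval $[0,\gamma_{\max}]$ and mean $\bar\gamma$.

Index a user by the arrival rate $r\in[0,\sigma]$ of users with higher delay costs, and let $\gamma(r)$ be that user's delay cost. \cite{hlm} show that, in equilibrium, users are served in order of delay cost and user $r$ bids
$$\varphi(r)=\int_r^\sigma\gamma(r')\,dW(r'),$$
where $W(r)$ is user $r$'s expected wait. By Little's law, $\int_0^rW=z/(1-z)$. Differentiating, with $r=z(1-z^b)/(1-z)$, gives
$$W(r)=\frac{1}{1-z^b\big(1+b(1-z)\big)}.$$

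\begin{proposition}\label{prop:bids}
Let $\kappa=1$. In this equilibrium, for every block size and every such distribution of delay costs,
$$C^*\le\Phi\left(2-\frac13\sqrt{\frac{2\bar\varphi}{\bar\gamma}}\right).$$
In particular, $C^*<0$ whenever $\bar\varphi>18\,\bar\gamma$.
\end{proposition}

\begin{proof}
Write $f=z^b$. Since $b(1-z)\le-\ln f$,
$$1/W\ge1-f+f\ln f\ge\tfrac12(1-f)^2.$$
The last step holds because $1-f+f\ln f$ and its derivative vanish at $f=1$, while its second derivative is $1/f\ge1$. Thus $1/(1-f)\ge\sqrt{W/2}$.

Substituting $x=\varphi(r)$ in $\Phi=\int_0^\infty\lambda(x)\,dx$ and in \eqref{little} gives
$$\Phi=\int_0^\sigma r\gamma(r)\,dW(r),\qquad \Phi\,\overline W\ge\int_0^\sigma\sqrt{W(r)/2}\;r\gamma(r)\,dW(r).$$
As $\gamma$ is decreasing, $r\gamma(r)\le\int_0^r\gamma\le\sigma\bar\gamma$. So, in the variable $W$, we are integrating against a measure with mass $\Phi=\sigma\bar\varphi$ and density at most $\sigma\bar\gamma$. The integral of an increasing function is smallest when that mass fills $[0,\bar\varphi/\bar\gamma]$. Hence
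$$\Phi\,\overline W\ge\sigma\bar\gamma\int_0^{\bar\varphi/\bar\gamma}\sqrt{W/2}\,dW=\frac{\Phi}{3}\sqrt{\frac{2\bar\varphi}{\bar\gamma}},$$
and Proposition~\ref{prop:main} completes the proof.
\end{proof}

\noindent Congestion can therefore raise only a limited amount of revenue before it begins to pay for attacks. With ten-minute blocks, the cost of an outside attack is negative if the mean fee is worth more than three hours of the average user's waiting.

\subsection{Comparison with fee sniping and mining gaps}

A fee sniper forks a block after seeing that it is unusually valuable. Here the fork point is fixed in advance and the cost is averaged over all states of the backlog. An attacker who could also choose its target would do at least as well.

The gain also differs from that of switching honest mining on when fees are high, which underlies the literature on mining gaps \citep{carlsten,te,ka}. An honest entrant must pay for an additional block for every $b$ transactions it takes from the backlog. An attacker pays for just one additional block in all, since the rest replace honest ones. For example, let $b=1$ and $\sigma=0.9$, with every fee equal to one. Then $\Phi=0.9$ and the mean backlog is $8.1$. Mining that backlog honestly earns $0.1$ per transaction, or $0.81$ in total. The optimal attack earns $8.1-0.9=7.2$.

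\section{Model Extensions}

\subsection{Limited hash power}

The wait-and-copy attack uses a short burst of very large hash power. With spare capacity this is unnecessary. The attacker can instead mine whenever it is not ahead, pause whenever it is, and publish once it takes the lead with nothing left in its backlog.

\begin{proposition}\label{prop:cap}
Suppose there is spare capacity and $\kappa=1$. For every $m>1$, some attack with $m_t\le m$ at all times costs exactly $\Phi(2-\overline W)$. In this attack, the block at height $j$ contains only transactions that arrived before $t_j$.
\end{proposition}

\noindent The proof is in the Appendix. A limit on hash power may lengthen the attack, but it adds nothing to its net cost.

\subsection{More expensive outside hash power}

When $\kappa>1$, every block the attacker mines carries an extra cost $k$. It then pays to clear only the part of the backlog above a reservation fee.

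\begin{proposition}\label{prop:kappa}
Let $\kappa>1$ and let $y>p$ solve $g(y)=k$. Then
$$0\le C^*-\big(U(y)-M(y)\big)\le b(y-p)+wk.$$
As $\kappa\downarrow1$, $C^*\to\Phi(2-\overline W)$ with spare capacity, while $C^*=-K\ln(1/k)+O(1)$ under excess demand.
\end{proposition}

\begin{proof}
The function $g$ increases continuously from zero to infinity, so $y$ exists. By \eqref{identity}, $\Phi+k-by=U(y)\ge0$, and $B(y,\cL)=U(y)-M(y)$ for every $\cL$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} give the bounds. As $k\downarrow0$ we have $y\downarrow p$, and the two limits follow from \eqref{little} and \eqref{expand}.
\end{proof}

\noindent A negative cost thus survives a sufficiently small cost disadvantage. Since $k=(\kappa-1)(R+\Phi)$ while the gain depends only on fees, the range of $\kappa$ for which it survives widens as the block reward falls.

\subsection{Time locks}

Some wallets set a transaction's lock time to the current block height in order to discourage fee sniping \citep{optech}. Suppose each transaction is \emph{locked} independently with probability $\theta$. A locked transaction that arrives after honest block $j$ is valid only at heights above $j$. The attacks used so far respect this restriction, and the lower bound is unaffected by it. So Propositions~\ref{prop:main}--\ref{prop:kappa} hold for every $\theta$.

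Locks do matter to an attacker who cannot wait for the backlog to clear. In the \emph{scheduled attack} of depth $n\ge w$, the attacker starts at $t_n$ whatever the state of the backlog. It fills $n+1$ blocks with the best valid selection of the transactions that have arrived by $t_n$, and adds empty blocks until it is ahead. Let $C_n(\theta)$ be the limit of its cost as its mining rate $m\to\infty$.

\begin{proposition}\label{prop:locks}
Let $\kappa=1$.
\begin{enumerate}
\item[(i)] For every $n$, $C_n(1)=\int_p^\infty\lambda(x)\big(1-f(\lambda(x))\big)\,dx>0$.
\item[(ii)] With spare capacity, $C_n(0)\to\Phi(2-\overline W)$ as $n\to\infty$.
\item[(iii)] Under excess demand, uniformly in $n\ge w$ and $\theta\in[0,1]$,
$$C_n(\theta)=-K\ln\big(1+n(1-\theta)^2\big)+O(1).$$
\end{enumerate}
\end{proposition}

\noindent The proof is in the Appendix. The cost in part (i) is $\Phi$ less the fees in one block of leftovers, which is the steady-state version of the formula in \cite{gh}. Their positive sign is thus recovered when the attacker can neither time the attack nor move transactions earlier.

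By parts (ii) and (iii), the freedom to move transactions can substitute for the freedom to wait. Unlocked transactions move into earlier slots that honest miners filled poorly, and this makes room later for locked ones. Under excess demand, locking a share $\theta$ holds off the logarithmic gain only up to depths of order $(1-\theta)^{-2}$.

\subsection{Paying fees forward}

Another response to volatile fees is to share them with the miners of other blocks; see \cite{ps}, \cite{roughgarden} and \cite{budinsky} for rules of this kind. Suppose that a share $\beta_i\ge0$ of the fees in block $j$ goes to the miner of block $j+i$, for $i=0,\dots,\ell$. The shares sum to one, and $\beta_0>0$, so honest miners still take the highest fees. The mean deferral is $\bar\ell=\sum_ii\beta_i$. Mean revenue per block is unchanged, so \eqref{cost} holds with $F$ now denoting the fees paid out to the attacker.

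\begin{proposition}\label{prop:forward}
Suppose there is spare capacity, $\kappa=1$ and there are no time locks. When fees are paid forward,
$$C^*=\Phi\,(2-\overline W-\bar\ell).$$
If $\bar\ell\ge1$, then $C^*<0$ for every $\sigma\in(0,b)$ and every fee distribution.
\end{proposition}

\begin{proof}
After block $0$, the fees that have been confirmed but not paid out have mean $\Phi\sum_{j\ge0}\sum_{i>j}\beta_i=\Phi\bar\ell$. The attacker can receive at most these fees, the backlog and the new arrivals. Hence $\E F\le\Phi\bar\ell+M(0)+\Phi\cL$. With $\E N\ge\cL+1$ and \eqref{little}, this gives $C\ge\Phi(2-\overline W-\bar\ell)$.

Conversely, let $\nu$ be the first $j\ge w$ with $Q_0(0)+A_0(0,t_j]\le b(j+1-\ell)$. The difference between the two sides is a random walk with an integrable starting point, drift $\sigma-b<0$ and downward steps of at most $b$. So $\E\nu<\infty$. Starting at $t_\nu$, the attacker puts all these transactions into its first $\nu+1-\ell$ blocks and leaves the rest empty. By block $\nu+1$, which is at height at least $\ell$, all their fees and all the fees owed at block $0$ have been paid out. Thus $\E F=\Phi\bar\ell+M(0)+\Phi\,\E\nu$, while $\E N\to\E\nu+1$ as $m\to\infty$. This matches the lower bound. Finally, $\overline W>1$ by \eqref{little}.
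\end{proof}

\noindent What matters is the time from when a fee is offered until a miner is paid. Deferring payment enlarges the stock of unclaimed fees just as congestion does. An equal split over three consecutive blocks is already enough to make the cost negative.

\section{Conclusion}

In the model studied here, an attacker does not need to be an incumbent to have a negative cost. An outsider with no cost disadvantage pays for one extra block and collects the fees that are waiting to be claimed. With spare capacity, this is profitable exactly when fees wait more than two blocks on average. Under smooth excess demand, it is always profitable for an attacker who is patient enough.

These gains are measured in blocks' worth of fees, and they can be small relative to the attacker's gross spending. A sizable cost disadvantage or a fall in the exchange rate can outweigh them. We have also not modeled transactions that expire or honest hash power that responds to the backlog. Within these limits, the results strengthen the conclusion of \cite{budish} and \cite{gh} that deterrence depends on forces outside the protocol, since on a sufficiently congested blockchain fees subsidize an outside attack as well.

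\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
The attacker mines at rate $m$ when its branch is not longer than the honest one, and pauses otherwise. When it finds its block at height $j$, it includes the best $b$ unused transactions among those that arrived before both that moment and $t_j$, or all of them if there are fewer.

Let $T_1<T_2<\dots$ be the times at which it moves ahead, so $\E T_1=1/(m-1)$. The cycles $(T_i,T_{i+1}]$ are independent and identically distributed. Each consists of a wait for an honest block followed by a race, and has mean length $1+1/(m-1)=m/(m-1)$. In a cycle, both branches gain the same number $G\ge1$ of blocks, and $X$ transactions arrive. By Wald's identity,
$$\E[X-bG]=(\sigma-b)\frac{m}{m-1}<0.$$

Let $Y_i$ count the transactions that have arrived by $T_i$ but are not in the attacker's chain. All of them are eligible for all its later blocks, so $(Y_i)$ is a Markov chain. If every block in the next cycle is full, then $Y_{i+1}=Y_i+X-bG$. Otherwise all $Y_i$ old transactions have been included, and $Y_{i+1}\le X$. Therefore
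$$\E[Y_{i+1}-Y_i\mid Y_i=a]\le\E\max\{X-bG,\,X-a\}.$$
The right-hand side is at most $\E X$, and by dominated convergence it tends to $\E[X-bG]<0$ as $a\to\infty$. Moreover, zero can be reached from every state through cycles with no arrivals. By Foster's drift criterion, the expected number of cycles needed to reach zero from $a$ is at most a constant times $1+a$.

The attacker publishes at the first $T_i$ with $i\ge w+1$ and $Y_i=0$. Since $\E Y_{w+1}\le q(\sigma)+\sigma\E T_{w+1}<\infty$, the number of cycles has finite mean, and Wald's identity gives $\cL<\infty$. At publication, $J\ge w$ and $N=J+1$, and the attacker has included the whole initial backlog and every arrival. Hence $C=\Phi(\cL+1)-M(0)-\Phi\cL=\Phi(2-\overline W)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:locks}]
Fix $x>p$, and write $\lambda=\lambda(x)$ and $\delta=b-\lambda$. Let $A'_x$ count locked arrivals with fees above $x$, and define
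$$Z=Q_0(x)+A_x(0,t_n]-bn,\qquad Q'=\sup_{i\le n}\big\{A'_x(t_i,t_n]-b(n-i)\big\}.$$
By \eqref{steady}, both are at most $Q_n(x)$. Lemma~\ref{lem:queue}, applied to the locked transactions, gives $\E Q'=q(\theta\lambda)$.

Fill heights $1,\dots,n+1$ in order, always taking the highest valid fees. The initial backlog and all unlocked arrivals are valid from height $1$, and locked arrivals in $(t_{j-1},t_j]$ are valid from height $j$. Iterating the backlog recursion, the number of transactions above $x$ that are left out is
$$\widetilde Q=\big(\max\{Z,Q'\}-b\big)^+.$$
Here we have used that the terms of $Q'$ with $i\le0$ are at most $Z$. No valid selection leaves out fewer, because there are $b(n+1)$ slots in all and only $b(n+1-i)$ for locked arrivals after $t_i$. So this selection is optimal at every $x$ at once.

Every slot pays at least $p$, so $F=(n+1)bp+\int_p^\infty\big(Q_0(x)+A_x(0,t_n]-\widetilde Q\big)dx$. Since $\E N\to n+1$ and $\Phi=bp+U(p)$,
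\begin{equation}\label{draw}
C_n(\theta)=U(p)-\int_p^\infty\Delta(x)\,dx,\qquad\text{where }\Delta(x)=q(\lambda)-\E\widetilde Q\in[0,q(\lambda)].
\end{equation}
We also need a bound on $Z^+$. The variable $V=Z+\delta n$ is $Q_0(x)$ plus a sum of $n$ independent centered variables whose fourth moments are bounded uniformly in $x$. As $Z^+\le V^4/(\delta n)^3$, equation \eqref{heavy} gives
\begin{equation}\label{moment}
\E Z^+=O\!\left(\frac{\delta^{-4}+n^2}{\delta^3n^3}\right).
\end{equation}

(i) If $\theta=1$, then $\widetilde Q=(Q_n(x)-b)^+$, with mean $f(\lambda)q(\lambda)$ by Lemma~\ref{lem:queue}. So $\Delta=(1-f(\lambda))q(\lambda)=\lambda f(\lambda)$, and \eqref{draw} gives the formula.

(ii) If $\theta=0$, then $\widetilde Q\le Z^+$, so $\Delta(x)\to q(\lambda(x))$ by \eqref{moment}. By dominated convergence, $C_n(0)\to\Phi-M(0)$.

(iii) Write $x=p+u$ and $\eta=1-\theta$. Fix $u_1>0$ so that $su/2\le\delta\le2su$ and $\lambda\ge b/2$ for $u\le u_1$. Put $u_0=u_1/\sqrt n$. We split the integral in \eqref{draw} into three ranges.

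For $u>u_1$, the integral is at most $M(p+u_1)=O(1)$. For $u<u_0$, the inequality $\widetilde Q\ge Z-b$ gives $\Delta\le\delta n+b$, so the integral is again $O(1)$.

For $u_0\le u\le u_1$, use $Q'-b\le\widetilde Q\le Q'+Z^+$ to obtain
$$\big|\Delta-\big(q(\lambda)-q(\theta\lambda)\big)\big|\le b+\E Z^+.$$
In this range $\delta^{-4}=O(n^2)$, so \eqref{moment} gives $\E Z^+=O(1/(nu^3))$. The error therefore integrates to $O(1)$. Next, $b-\theta\lambda=\delta+\eta\lambda$. Using \eqref{heavy} and $\delta=su+O(u^2)$, we have, uniformly in $\eta$,
$$q(\lambda)-q(\theta\lambda)=2K\left(\frac1u-\frac{1}{u+\eta\lambda/s}\right)+O(1).$$
The bracket increases in $\lambda/s$, which lies between $b/(2s)$ and $b/s$. For either of these constants $a$,
$$\int_{u_0}^{u_1}\left(\frac1u-\frac1{u+a\eta}\right)du=\ln\frac{1+a\eta\sqrt n/u_1}{1+a\eta/u_1}=\tfrac12\ln(1+n\eta^2)+O(1).$$
Thus $\int_p^\infty\Delta(x)\,dx=K\ln(1+n\eta^2)+O(1)$, and \eqref{draw} completes the proof.
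\end{proof}

\begin{thebibliography}{99}

\bibitem[Bailey(1954)]{bailey} Bailey, N. T. J. (1954). On queueing processes with bulk service. \emph{Journal of the Royal Statistical Society, Series B}, 16(1):80--87.

\bibitem[Bitcoin Optech(n.d.)]{optech} Bitcoin Optech (n.d.). Fee sniping. Topic page, bitcoinops.org.

\bibitem[Bray(2019)]{bray} Bray, R. L. (2019). Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.

\bibitem[Budinsk\'y et al.(2023)]{budinsky} Budinsk\'y, R., Homoliak, I., and Stan\v{c}\'ikov\'a, I. (2023). Fee-redistribution smart contracts for transaction-fee-based regime of blockchains with the longest chain rule. arXiv:2302.04910.

\bibitem[Budish(2025)]{budish} Budish, E. (2025). Trust at scale: The economic limits of cryptocurrencies and blockchains. \emph{Quarterly Journal of Economics}, 140(1):1--62.

\bibitem[Carlsten et al.(2016)]{carlsten} Carlsten, M., Kalodner, H., Weinberg, S. M., and Narayanan, A. (2016). On the instability of Bitcoin without the block reward. In \emph{ACM Conference on Computer and Communications Security}.

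\bibitem[Daian et al.(2019)]{daian} Daian, P., Goldfeder, S., Kell, T., Li, Y., Zhao, X., Bentov, I., Breidenbach, L., and Juels, A. (2019). Flash Boys 2.0: Frontrunning, transaction reordering, and consensus instability in decentralized exchanges. arXiv:1904.05234.

\bibitem[Formentin and Swart(2015)]{fs} Formentin, M. and Swart, J. M. (2015). The limiting shape of a full mailbox. arXiv:1511.04261.

\bibitem[Gans and Halaburda(2023)]{gh} Gans, J. S. and Halaburda, H. (2023). ``Zero cost'' majority attacks on permissionless blockchains. arXiv:2308.06568. Our references are to this version; a later one appeared in \emph{Management Science}, 70(6):4155--4165.

\bibitem[Gong et al.(2022)]{gong} Gong, T., Minaei, M., Sun, W., and Kate, A. (2022). Towards overcoming the undercutting problem. In \emph{Financial Cryptography and Data Security}.

\bibitem[Huberman et al.(2021)]{hlm} Huberman, G., Leshno, J. D., and Moallemi, C. (2021). Monopoly without a monopolist: An economic analysis of the Bitcoin payment system. \emph{Review of Economic Studies}, 88(6):3011--3040.

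\bibitem[Kasahara and Kawahara(2019)]{kk} Kasahara, S. and Kawahara, J. (2019). Effect of Bitcoin fee on transaction-confirmation process. \emph{Journal of Industrial and Management Optimization}, 15(1):365--386.

\bibitem[K{\i}l{\i}\c{c} and Akar(2026)]{ka} K{\i}l{\i}\c{c}, H. S. and Akar, N. (2026). Capital costs protect the network: Mining gap dynamics in proof-of-work blockchains under a stochastic mempool. arXiv:2610.22451.

\bibitem[Lueker(1998)]{lueker} Lueker, G. S. (1998). Average-case analysis of off-line and on-line knapsack problems. \emph{Journal of Algorithms}, 29(2):277--305.

\bibitem[Nakamoto(2008)]{nakamoto} Nakamoto, S. (2008). Bitcoin: A peer-to-peer electronic cash system.

\bibitem[Pass and Shi(2017)]{ps} Pass, R. and Shi, E. (2017). FruitChains: A fair blockchain. In \emph{ACM Symposium on Principles of Distributed Computing}.

\bibitem[Roughgarden(2020)]{roughgarden} Roughgarden, T. (2020). Transaction fee mechanism design for the Ethereum blockchain: An economic analysis of EIP-1559. arXiv:2012.00854.

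\bibitem[Sarenche et al.(2024)]{sarenche} Sarenche, R., Aghabagherloo, A., Nikova, S., and Preneel, B. (2024). Bitcoin under volatile block rewards: How mempool statistics can influence Bitcoin mining. arXiv:2411.11702.

\bibitem[Tsabary and Eyal(2018)]{te} Tsabary, I. and Eyal, I. (2018). The gap game. In \emph{ACM Conference on Computer and Communications Security}.

\end{thebibliography}

\end{document}
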